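# An asynchronous PVT-type algorithm for minimizing a general convex function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Xia proved that a parallel variable transformation (PVT) algorithm, applied to the Moreau–Yosida regularization $F$ of $f$, converges if $f$ is strongly convex, the processors work synchronously and the errors decrease geometrically. We remove these three restrictions. In return, the synchronization problem is solved with vanishing error over a convex set containing the origin and the latest data of each processor. For uniformly bounded, uniformly spanning transformations, the values of $F$ then tend to $\inf f$ for every proper closed convex $f$, even with unbounded delays. If a minimizer exists and the errors decrease fast enough, we prove a dimension-free $O(1/T)$ bound in which each processor is charged its own delay. For a family of block decompositions this bound is sharp up to an absolute constant. For fixed transformations and bounded delays, a randomized scheme attains $O(1/T^2)$ in expectation.

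*2020 Mathematics Subject Classification:* 90C25, 68W10, 49M27.

*Key words:* parallel variable transformation, asynchronous algorithm, convex minimization, Moreau–Yosida regularization, rate of convergence.

## 1. Introduction

Fukushima's PVT algorithm [5] extends the parallel variable distribution of Ferris and Mangasarian [4]. Each of $p$ processors improves the current point along its own subspace. A synchronization phase then minimizes the objective over the linear span of the current point and the $p$ candidates. Pang and Xia [18] adapted the method to nonsmooth functions and called the result the PVT-MYR algorithm.

We consider the problem

$$\min_{x\in R^n} f(x),\tag{1.1}$$

where $f:R^n\to R\cup\{+\infty\}$ is proper, closed and convex. Write $f^*=\inf f$ and let $X^*$ be the solution set, which may be empty. For a fixed $\lambda>0$, the Moreau–Yosida regularization of $f$ is

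$$F(x)=\min_z\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}.\tag{1.2}$$

Let $\pi(x)$ be the minimizer in (1.2). Given an $\varepsilon$-minimizer $\pi^a$, let $F^a(x,\varepsilon)$ be its objective value in (1.2), and put $g^a(x,\varepsilon)=(x-\pi^a)/\lambda$. The following facts are standard, see [6, 10, 17].

**P1.** $F$ is finite and convex, with infimum $f^*$ and solution set $X^*$. Its gradient $g(x)=(x-\pi(x))/\lambda$ is $\lambda^{-1}$-Lipschitz and belongs to $\partial f(\pi(x))$.

**P2.** A nonnegative function $H$ with $\lambda^{-1}$-Lipschitz gradient satisfies $\|\nabla H\|^2\le 2H/\lambda$.

**P3.** $F(x)\le F^a(x,\varepsilon)\le F(x)+\varepsilon$ and $\|g^a(x,\varepsilon)-g(x)\|\le\sqrt{2\varepsilon/\lambda}$.

Theorem 2.1 of [18] gives global convergence of the synchronous algorithm for strongly convex $f$ and geometrically decreasing errors. Theorem 4.1 there adds a linear rate under two further conditions, (B1) and (B2). The later theory of parallel subspace correction gives sublinear rates for coercive problems, see Park [19], and for semicoercive ones, see Lee and Park [12]. Those methods are synchronous, and their constants involve the size of a level set.

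Asynchronous space decomposition was studied by Liu and Tseng [13] and by Tai and Tseng [20]. The rate in [20] requires strong convexity and bounded delays. Convergence of block methods with unbounded delays is known under diagonal dominance [2], with step sizes adapted to the delays [9], or with randomly chosen blocks [22]. Mishchenko, Iutzeler and Malick [14] allow arbitrary delays when the terms of a sum, rather than the variables, are distributed. Accelerated methods can visit different blocks with different frequencies when there are no delays [1, 11]. With randomly chosen blocks they tolerate sufficiently small delays [8].

We show that the synchronization problem of the PVT algorithm makes assumptions on level sets and on the size of the delays unnecessary. Under the descent and spanning conditions of [18], and for bounded transformations, we prove the following.

- If the errors tend to zero and every report is eventually replaced by one based on later iterates, then $F(x^k)\to f^*$ (Theorem 2.1).
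- Suppose that the processors own coordinate blocks, that a minimizer has blocks $x_l^*$, and that processor $l$ has delay at most $D_l$. With errors $O(T^{-2})$, the gap at time $T$ is $O(1/T)$. For exact computations it is $O\big((\sum_l\|x_l^*\|\sqrt{D_l})^2/(\lambda T)\big)$ (Theorem 4.1). This is sharp for large $T$ when two processors have unit delay and no term dominates the sum (Theorem 4.3).
- For fixed transformations, bounded delays independent of the random draws, and nonincreasing errors with $\sum k\sqrt{\varepsilon_k}<\infty$, a randomized scheme has expected gap $O(1/T^2)$ when a minimizer exists (Theorem 3.1). For coordinate blocks and exact computations, it is optimal among block-gradient span methods up to a factor logarithmic in the ratio of the processor speeds (Corollary 3.1).

To our knowledge these results are new, but several ingredients are borrowed. Searching toward a fixed point and along a weighted sum of gradients goes back to Nemirovski [16], see also Narkiss and Zibulevsky [15]. Keeping the last report of each processor and measuring time in rounds appear in [14]. The lower bound uses the interpolation inequalities of Taylor, Hendrickx and Glineur [21].

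Our rates do not count the work inside the subproblems or the synchronization problem. In particular, we claim no saving in proximal evaluations over Güler's method [7]. Every convex function with a Lipschitz gradient is of the form (1.2), so the results also apply to the PVT algorithm for such functions, where a processor computes only its own part of the gradient. We do not assert that the iterates converge when the minimizer is not unique.

Section 2 presents the algorithm and its global convergence. Section 3 treats the randomized scheme, and Section 4 gives the rates of the general algorithm. The lower bound is constructed in the Appendix.

## 2. Asynchronous PVT-MYR algorithm

The processors do not wait for one another. Each synchronization uses the latest report received from each of them.

**Basic notations**

- $x^k$ is the $k$th iterate and $\varepsilon_k\ge0$ is its tolerance. We write $F_k=F(x^k)$ and $\hat g^k=g^a(x^k,\varepsilon_k)$.
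- $(\tau_l(k),A_l^k,y_l^k)$ is the report of processor $l$ held at iteration $k$. It consists of an index $\tau_l(k)\le k-1$, a matrix with $n$ rows, and a vector. Before the first report, $\tau_l(k)=0$ and $y_l^k=0$.
- $w_l^k=x^{\tau_l(k)}+A_l^ky_l^k$ is the candidate of processor $l$.
- $E^k$ is the matrix with columns $x^{k-1}$, $x^{\tau_l(k)}$ and $w_l^k$, $l=1,\dots,p$.

**Asynchronous PVT-MYR Algorithm**

**Step 0. Initialization.** Choose $x^0\in R^n$.

**Step 1. Parallelization.** Each processor repeats the following at its own pace. It reads an iterate $x^\tau$, chooses a matrix $A$, finds an approximate solution $y$ of

$$\min_y F(x^\tau+Ay),\tag{2.1}$$

and reports $(\tau,A,y)$.

**Step 2. Synchronization.** For $k=1,2,\dots$, choose a convex set $C_k$ that contains $0$ and the columns of $E^k$, with $m_k:=\inf_{C_k}F>-\infty$. Find $x^k\in C_k$ such that

$$F(x^k)\le m_k+\varepsilon_k.\tag{2.2}$$

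**End of the algorithm**

We require that, for a fixed $\eta>0$ and whenever $\tau=\tau_l(k)\ge1$,

$$F(w_l^k)\le F_\tau-\eta\|(A_l^k)^T\hat g^\tau\|^2+2\varepsilon_\tau.\tag{2.3}$$

**Remarks.**

(i) If $\tau_l(k)=k-1$ and $C_k$ is the range of $E^k$, this is the algorithm of [18] with its synchronization problem solved to accuracy $\varepsilon_k$. One may instead take the convex hull of $0$ and the columns. Then $m_k$ is finite and attained for every $f$.

(ii) By P3, the descent condition (2.6) of [18] implies (2.3).

(iii) Let $\|A\|\le\delta$. By P1 and P3,
$$F(x^\tau+s)\le F_\tau+\langle\hat g^\tau,s\rangle+\|s\|^2/\lambda+\varepsilon_\tau .$$
Hence the gradient step $y=-\lambda A^T\hat g^\tau/(2\delta^2)$ satisfies (2.3) with $\eta=\lambda/(4\delta^2)$. So does any better solution of (2.1), however long the step.

(iv) By a translation, the origin may be replaced by any fixed point, such as $x^0$.

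We use the following assumptions.

**(A1)** $\varepsilon_k\to0$.

**(A2)** There is $\beta>0$ such that $\sum_l\|(A_l^k)^Tv\|^2\ge\beta^2\|v\|^2$ for all $k$ and $v$.

**(A3)** There is $\delta>0$ such that $\|A_l^k\|\le\delta$ for all $k$ and $l$.

**(A4)** $\tau_l(k)\to\infty$ as $k\to\infty$, for each $l$.

For fixed matrices, (A2) and (A3) say only that their ranges span $R^n$. Assumption (A4) is the total asynchronism of [2] and puts no bound on $k-\tau_l(k)$. Set

$$c=\eta^{-1/2}+2\delta\lambda^{-1/2}.$$

In the situation of Remark (iii), $c=4\delta/\sqrt\lambda$.

The infimum in Step 2 need not be attained. The first lemma supplies a substitute for the gradient at a minimizer.

**Lemma 2.1.** *Let $C$ be nonempty and convex, with $m=\inf_CF>-\infty$. There is a vector $v$ such that, for all $z\in C$ and $u\in R^n$,*

$$F(u)\ge m+\langle v,u-z\rangle,\qquad \|g(z)-v\|^2\le\frac2\lambda\,(F(z)-m).\tag{2.4}$$

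*In particular, $g(z_i)\to v$ along every minimizing sequence $\{z_i\}$ in $C$. If $C$ is a subspace, then $v\perp C$.*

*Proof.* The convex sets $\{(u,t):t>F(u)\}$ and $C\times(-\infty,m]$ are disjoint. Since $F$ is finite everywhere, a hyperplane separating them is not vertical. So there is an affine function $h\le F$ with $h\ge m$ on $C$. Let $v=\nabla h$.

The first inequality follows from $h(u)=h(z)+\langle v,u-z\rangle$. The second follows from P2 applied to $F-h$. Finally, an affine function that is bounded below on a subspace is constant on it. □

Let $v_k$ be this vector for $C=C_k$. The next lemma shows that an old report controls $v_k$ with a constant independent of its age.

**Lemma 2.2.** *Assume (2.3) and (A3). Then*

$$F(u)\ge m_k+\langle v_k,u\rangle\quad\text{for all }u\in R^n,\tag{2.5}$$

$$\|(A_l^k)^Tv_k\|\le c\sqrt{F_\tau-m_k+2\varepsilon_\tau}\quad\text{if }\tau=\tau_l(k)\ge1,\tag{2.6}$$

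$$\|(A_l^k)^Tv_k\|\le c\sqrt{m_k-f^*}\quad\text{if }f^*>-\infty.\tag{2.7}$$

*Proof.* Taking $z=0$ in (2.4) gives (2.5).

Put $G=F_\tau-m_k$, which is nonnegative because $x^\tau\in C_k$. Since $F(w_l^k)\ge m_k$, condition (2.3) gives $\eta\|(A_l^k)^T\hat g^\tau\|^2\le G+2\varepsilon_\tau$. By P3 and (2.4) with $z=x^\tau$,

$$\|\hat g^\tau-v_k\|\le\sqrt{2\varepsilon_\tau/\lambda}+\sqrt{2G/\lambda}\le2\sqrt{(G+\varepsilon_\tau)/\lambda}.$$

The triangle inequality now gives (2.6).

Applying P2 to $F-f^*$ along a minimizing sequence in $C_k$ gives $\|v_k\|^2\le2(m_k-f^*)/\lambda$. This implies (2.7). □

**Theorem 2.1.** *Suppose that*

a. *$f$ is proper, closed and convex;*

b. *(2.2) and (2.3) hold;*

c. *(A1)–(A4) hold.*

*Then $F(x^k)\to f^*$, and every cluster point of $\{x^k\}$ solves (1.1). If $X^*$ is nonempty and bounded, then $\operatorname{dist}(x^k,X^*)\to0$.*

*Proof.* Let $\Lambda=\limsup F_k$. Since $0\in C_k$, we have $\Lambda\le F(0)$. If $\Lambda=-\infty$, then $F_k\to-\infty=f^*$.

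Otherwise, choose an infinite index set $K$ along which $F_k\to\Lambda$. By (2.2) and (A1), $m_k\to\Lambda$ along $K$. By (A4), $\limsup F_{\tau_l(k)}\le\Lambda$ and $\varepsilon_{\tau_l(k)}\to0$. The right side of (2.6) therefore tends to zero along $K$ for each $l$. By (A2), $v_k\to0$ along $K$. Passing to the limit in (2.5) gives $F(u)\ge\Lambda$ for every $u$. Thus $\Lambda\le f^*$, and $F_k\to f^*$.

The other assertions follow from the continuity of $F$ and the fact that its level sets are bounded when $X^*$ is nonempty and bounded. □

The approximate proximal points of $x^k$ form a minimizing sequence for $f$ itself, since their values lie between $f^*$ and $F_k+\varepsilon_k$.

Condition (2.2) asks more of the synchronization phase than condition (2.7) of [18], which only compares the new point with the candidates. In the synchronous case, one additional search on a segment is enough.

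**Theorem 2.2.** *Let $\tau_l(k)=k-1$, and assume (2.3), (A1) and (A2). In place of Step 2, suppose that for some bounded sequence $\{a^k\}$,*

$$F_k\le\min_lF(w_l^k)+\varepsilon_{k-1},\qquad F_k\le\min_{z\in[a^k,x^k]}F(z)+\varepsilon_k.\tag{2.8}$$

*Then the conclusions of Theorem 2.1 hold.*

*Proof.* By (2.3), (A2) and (2.8), for $k\ge1$,

$$F_{k+1}\le F_k-\eta\beta^2p^{-1}\|\hat g^k\|^2+3\varepsilon_k.\tag{2.9}$$

Fix $u\in R^n$ and $\theta>0$. Lemma 2.1 with $C=[a^k,x^k]$ and P3 give

$$F_k-F(u)\le\varepsilon_k+\|u-a^k\|\big(\|\hat g^k\|+2\sqrt{2\varepsilon_k/\lambda}\big).$$

So $\|\hat g^k\|$ is bounded away from zero at all large $k$ with $F_k>F(u)+\theta$. At these indices (2.9) gives a fixed positive decrease. At every large index it gives $F_{k+1}\le F_k+\theta$. Hence $F_k\le F(u)+2\theta$ for all large $k$. Since $u$ and $\theta$ are arbitrary, $F_k\to f^*$, and the rest follows as before. □

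Theorem 2.2 contains Theorem 2.1 of [18]. Under the hypotheses there, the first inequality in (2.8) holds, and (2.9) shows that $\{x^k\}$ is bounded. One may then take $a^k=x^k$. For general $f$, one takes $a^k=0$ and searches the segment from the origin to the best candidate.

**Example.** The second inequality in (2.8) cannot be omitted, because a stationary sequence need not be minimizing (compare [3]). Let $f(z)=\|z\|-z_2$ on $R^2$, so that $\min f=0$. Take $\lambda=p=1$, $A=I$ and $\varepsilon_k=0$.

For $z\ne0$ we have $\|\nabla f(z)\|^2=2f(z)/\|z\|$, and the positive level curves of $f$ are parabolas. So we can choose $z^k$ with $z_1^k\ne0$, $f(z^k)=1+2^{-k}$ and $\|\nabla f(z^k)\|^2\le2^{-k-1}$. Put $x^k=z^k+\nabla f(z^k)$, so that $\pi(x^k)=z^k$. The candidate $z^k$ satisfies (2.3) with $\eta=1/2$, and

$$F(z^k)\ge F_k-\|g(x^k)\|^2\ge1+\tfrac34\,2^{-k}\ge F_{k+1}.$$

The vectors $x^k$ and $z^k$ span $R^2$. Thus $x^{k+1}$ lies in the synchronization subspace and is at least as good as the candidate. Nevertheless $F_k\to1$.

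## 3. A randomized scheme for the subproblems

In this section the matrices $A_l$ are fixed. Each processor also reports a weighted sum of its partial gradients, as in the sequential methods of [15, 16]. The difficulty is that different processors see different iterates. We let each one read a random iterate among those produced while it was busy. Their sums then estimate parts of one common weighted sum of gradients.

Processor $l$ has a schedule of integers $0=t_0<t_1<\cdots$ with $t_j-t_{j-1}\le D_l$. The schedule is deterministic, but the algorithm need not know it in advance. Suppressing the index $l$, write

$$I_j=\{t_{j-1}+1,\dots,t_j\},\qquad W_j=\sum_{k\in I_j}k .$$

**Randomized PVT-MYR Algorithm**

**Step 0. Initialization.** Choose $x^0$. Each processor sets $s_{-1}=s_0=0$.

**Step 1. Parallelization.** After iteration $t_j$, $j\ge1$, processor $l$ draws $\tau_j\in I_j$ independently of all earlier draws, with $\Pr(\tau_j=k)=k/W_j$. It computes a candidate from $x^{\tau_j}$ satisfying (2.3), and sets

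$$\xi_j=W_jA_l^T\hat g^{\tau_j},\qquad s_j=s_{j-1}+\xi_j.$$

This work is done during $I_{j+1}$. The report, including $s_j$, is held during $I_{j+2}$.

**Step 2. Synchronization.** Let $C_k$ be the span of the columns of $E^k$ and of the $p$ vectors $A_ls$ given by the sums currently held. Find $x^k\in C_k$ satisfying (2.2).

**End of the algorithm**

The subspace $C_k$ has dimension at most $3p+1$. All choices other than the draws follow deterministic rules, and $\hat g^k$ is regarded as fixed once $x^k$ is produced. The scheme is a special case of the algorithm of Section 2.

Throughout this section, assume that $X^*\neq\emptyset$, that $\{\varepsilon_k\}$ is deterministic and nonincreasing, and that

$$\Theta:=\sum_{k\ge1}k\sqrt{\varepsilon_k}<\infty .$$

Fix $N\ge1$ and define

$$V_k=F_k-f^*+3\sum_{i\ge k}\varepsilon_i,\qquad Y=\sum_{k=1}^NkV_k.$$

Since $F_{k+1}\le F_k+\varepsilon_{k+1}$, the sequence $V_k$ is nonnegative and nonincreasing. Hence

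$$k^2V_k\le2Y\qquad(1\le k\le N).\tag{3.1}$$

Also $Y$ is bounded, because $F_k\le F(0)+\varepsilon_k$. In the next two lemmas we fix a processor, write $A=A_l$ and $D=D_l$, and let $J$ be the largest index with $t_J\le N$.

**Lemma 3.1.** *The quantity $U=\mathbb E\sum_{j=1}^J\|\xi_j\|^2$ satisfies $U\le18c^2D^2\,\mathbb EY$.*

*Proof.* The candidate computed from $x^{\tau_j}$ belongs to $C_k$ for $k=t_{j+1}+1$. By (2.2), (2.3) and the monotonicity of the tolerances,

$$\eta\|\xi_j\|^2\le W_j^2\,(V_{\tau_j}-V_{t_{j+1}+1}).\tag{3.2}$$

Suppose first that $t_{j-1}<D$. Then $W_j\le2D^2$. Conditionally on the history before the draw, the expectation of $W_j^2V_{\tau_j}$ is $W_j\sum_{k\in I_j}kV_k$. These indices $j$ therefore contribute at most $2D^2\,\mathbb EY$ to $\eta U$.

Suppose next that $t_{j-1}\ge D$. Then $W_j\le Dt_j\le2D\tau_j$. Since $\tau_j\le N$, the right side of (3.2) is at most

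$$4D^2\sum_{k\in I_j\cup I_{j+1}}\min(k,N)^2\,(V_k-V_{k+1}).$$

Each $k$ occurs for at most two indices $j$, and summation by parts gives

$$\sum_{k\ge1}\min(k,N)^2(V_k-V_{k+1})\le\sum_{k=1}^N(2k-1)V_k\le2Y.$$

These indices contribute at most $16D^2\,\mathbb EY$. The lemma follows because $1/\eta\le c^2$. □

**Lemma 3.2.** *We have*

$$\mathbb E\Big\|\sum_{k=1}^NkA^Tv_k\Big\|\le14cD\sqrt{\mathbb EY}+5c\Theta.$$

*Proof.* By P3, (2.2) and (2.4),

$$\|A^T(\hat g^k-v_k)\|\le2\delta\sqrt{2\varepsilon_k/\lambda}\le c\sqrt{2\varepsilon_k}.\tag{3.3}$$

During $I_j$ the subspace $C_k$ contains $As_{j-2}$, so $v_{\tau_j}\perp As_{j-2}$. Put

$$M=\max_{0\le j\le J}\|s_j\|,\qquad B=c\sum_{j=1}^JW_j\sqrt{2\varepsilon_{\tau_j}}.$$

Then (3.3) gives $\sum_{j\le J}|\langle\xi_j,s_{j-2}\rangle|\le BM$. With $\xi_0=0$,

$$\|s_j\|^2-\|s_{j-1}\|^2=\|\xi_j\|^2+2\langle\xi_j,\xi_{j-1}\rangle+2\langle\xi_j,s_{j-2}\rangle .$$

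Summing gives $M^2\le3\sum_{j\le J}\|\xi_j\|^2+2BM$, and so $M\le(3\sum_{j\le J}\|\xi_j\|^2)^{1/2}+2B$. The distribution of $\tau_j$ gives $\mathbb EB\le\sqrt2c\Theta$. Therefore

$$\mathbb E\|s_J\|\le\sqrt{3U}+2\sqrt2\,c\Theta.$$

The conditional mean of $\xi_j$ before the draw is $\bar\xi_j=\sum_{k\in I_j}kA^T\hat g^k$. Write

$$\sum_{k=1}^NkA^Tv_k=s_J-\sum_{j=1}^J(\xi_j-\bar\xi_j)+\sum_{k=1}^{t_J}kA^T(v_k-\hat g^k)+\sum_{k=t_J+1}^NkA^Tv_k.$$

The second term is a sum of martingale differences, so its expected norm is at most $\sqrt U$. The third has norm at most $\sqrt2c\Theta$, by (3.3). The last has fewer than $D$ summands, each of norm at most $ck\sqrt{V_k}\le c\sqrt{2Y}$, by (2.7) and (3.1).

Now apply Lemma 3.1, using $(1+\sqrt3)\sqrt{18}+\sqrt2<14$ and $3\sqrt2<5$. □

**Theorem 3.1.** *Suppose that*

a. *$f$ has a minimizer $x^*=\sum_lA_lu_l$, where the $A_l$ are fixed and $\|A_l\|\le\delta$;*

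b. *the schedules are deterministic, with gaps at most $D_l$;*

c. *the tolerances are deterministic and nonincreasing, with $\Theta<\infty$.*

*Then the randomized algorithm satisfies, for every $N\ge1$,*

$$\mathbb EF(x^N)-f^*\le\frac8{N^2}\Big(7c\sum_{l=1}^pD_l\|u_l\|+\Theta\Big)^2.$$

*Proof.* By (2.2) and (2.5), $F_k-f^*\le-\langle v_k,x^*\rangle+\varepsilon_k$. Moreover,

$$\sum_{k\ge1}k\Big(\varepsilon_k+3\sum_{i\ge k}\varepsilon_i\Big)\le4\sum_{i\ge1}i^2\varepsilon_i\le4\Theta^2.$$

Hence

$$Y\le\sum_l\|u_l\|\,\Big\|\sum_{k=1}^NkA_l^Tv_k\Big\|+4\Theta^2.$$

Let $a=c\sum_lD_l\|u_l\|$. Lemma 3.2 and $D_l\ge1$ give $\mathbb EY\le14a\sqrt{\mathbb EY}+5a\Theta+4\Theta^2$. This implies $\sqrt{\mathbb EY}\le14a+2\Theta$. The theorem follows from (3.1) with $k=N$. □

Suppose now that the $A_l$ are the embeddings of the blocks of a partition of the coordinates. Suppose also that processor $l$ needs a known number $D_l$ of iterations to compute its block of a gradient.

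Group the processors by the value $i=\lceil\log_2D_l\rceil$. Each group acts as one processor with schedule $t_j=j2^i$. Its members read the same random iterate and compute their blocks of the gradient step in Remark (iii). The number $q$ of groups satisfies

$$q\le\min\Big\{p,\ 2+\log_2\frac{\max_lD_l}{\min_lD_l}\Big\}.$$

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, the grouped scheme satisfies*

$$\mathbb EF(x^N)-f^*\le\frac8{N^2}\bigg(56\Big(\frac q\lambda\sum_lD_l^2\|x_l^*\|^2\Big)^{1/2}+\Theta\bigg)^2.$$

*Proof.* Here $\delta=1$ and $c=4/\sqrt\lambda$. Let $x^*_{(i)}$ be the part of $x^*$ owned by group $i$. By the Cauchy–Schwarz inequality,

$$\sum_i2^i\|x^*_{(i)}\|\le2\Big(q\sum_lD_l^2\|x_l^*\|^2\Big)^{1/2}.$$

Apply Theorem 3.1 to the groups. □

**Remark.** For $\Theta=0$ this bound is optimal up to a factor $O(q)$ among *block-gradient span methods*. These are methods that start at $0$ and keep block $l$ of every point in the span of the block-$l$ gradients already delivered. The exact grouped scheme with $x^0=0$ is such a method.

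To see this, we use [17, Theorem 2.1.7]. For every $j\ge1$ and $R\ge0$, it provides a convex quadratic on $R^{2j+1}$ with $\lambda^{-1}$-Lipschitz gradient and a minimizer of norm $R$. Its gap is at least $3R^2/(32\lambda(j+1)^2)$ on the span of $j$ gradients generated in this way. For $N\ge\max_lD_l$, take a separable sum of these quadratics with $j=\lfloor N/D_l\rfloor$ in block $l$. Every block-gradient span method then has

$$F(x^N)-f^*\ge\frac3{128\lambda N^2}\sum_lD_l^2\|x_l^*\|^2.$$

We do not know whether the factor $q$ can be removed.

## 4. Rate of convergence

We return to the general algorithm of Section 2.

**(D1)** A *clock with delay bounds* $D_1,\dots,D_p\ge1$ is a sequence with $T_0=0$, $T_k>0$ for $k\ge1$, and

$$T_k-T_{\tau_l(k)}\le D_l\quad\text{for all }k\ge1\text{ and all }l.$$

For bounded delays, one may take $T_k=k$ or the elapsed time. For arbitrary delays, the number of rounds, defined by $T_k=1+\min_lT_{\tau_l(k)}$, is a clock with all $D_l=1$. It tends to infinity under (A4).

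Write $r_k=m_k-f^*$. By (2.2) and (2.6),

$$\|(A_l^k)^Tv_k\|^2\le c^2(r_\tau-r_k+3\varepsilon_\tau)\quad\text{if }\tau=\tau_l(k)\ge1.\tag{4.1}$$

**Theorem 4.1.** *Suppose that*

a. *(2.2), (2.3) and (A3) hold;*

b. *$\{T_k\}$ is a clock with delay bounds $D_l$, and $\varepsilon_kT_k^2\le\sigma$ for all $k$;*

c. *$x^*\in X^*$, and for every $k$ there is a representation $x^*=\sum_lA_l^ku_l$ with $\sum_l\|u_l\|\sqrt{D_l}\le S$.*

*Then, for every $N\ge1$,*

$$F(x^N)-f^*\le\frac{2c^2S^2+6\sigma}{T_N}+\varepsilon_N.$$

*Under (A2), one may take $S^2=\beta^{-2}\|x^*\|^2\sum_lD_l$.*

*Proof.* Let $Q=\max_{1\le j\le N}T_jr_j$, attained at $j=k$. We claim that for every $l$,

$$\|(A_l^k)^Tv_k\|^2\le c^2D_l\,(2Q+12\sigma)/T_k^2.\tag{4.2}$$

If $D_l>T_k/2$, then $r_k=Q/T_k\le2QD_l/T_k^2$, and (4.2) follows from (2.7).

If $D_l\le T_k/2$, then $\tau=\tau_l(k)$ satisfies $T_\tau\ge T_k-D_l\ge T_k/2$. In particular $\tau\ge1$, and

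$$r_\tau-r_k\le\frac Q{T_k-D_l}-\frac Q{T_k}\le\frac{2QD_l}{T_k^2},\qquad3\varepsilon_\tau\le\frac{12\sigma}{T_k^2}.$$

So (4.2) follows from (4.1).

By (2.5), condition c and (4.2),

$$Q=T_kr_k\le-T_k\langle v_k,x^*\rangle\le cS\sqrt{2Q+12\sigma}.$$

If $Q>2c^2S^2+6\sigma$, this would give $Q^2<(Q-6\sigma)(Q+6\sigma)$, which is impossible. The bound now follows from $F_N-f^*\le Q/T_N+\varepsilon_N$.

Under (A2), the least-norm representation satisfies $\sum_l\|u_l\|^2\le\|x^*\|^2/\beta^2$. The Cauchy–Schwarz inequality gives the last assertion. □

The bound does not involve the dimension or any level set. For a run that waits for the slowest processor, the same theorem has $p\max_lD_l$ in place of $\sum_lD_l$.

The next theorem gives a linear rate without strong convexity and without conditions (B1) and (B2) of [18].

**Theorem 4.2.** *Assume the hypotheses of Theorem 2.1, and let $\{T_k\}$ be a clock with delay bounds $D_l$. Suppose that*

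a. *$X^*\ne\emptyset$, and for some $\mu,\nu>0$ we have $f(z)-f^*\ge\frac\mu2\operatorname{dist}(z,X^*)^2$ whenever $f(z)\le f^*+\nu$;*

b. *$\varepsilon_k\le\sigma e^{-\rho T_k}$, where*

$$0<\rho\le\Big(4\kappa\sum_lD_l+\max_lD_l\Big)^{-1},\qquad\kappa=\frac{c^2}{\beta^2}\Big(\frac2\mu+\frac\lambda2\Big).$$

*Then $F(x^k)-f^*$ and $\operatorname{dist}(x^k,X^*)^2$ are $O(e^{-\rho T_k})$.*

*Proof.* Let $F(z)\le f^*+\nu$. Then condition a applies at $\pi(z)$. By P1, $f(\pi(z))-f^*\le\|g(z)\|\operatorname{dist}(\pi(z),X^*)$, and hence $f(\pi(z))-f^*\le2\|g(z)\|^2/\mu$. Together with (1.2), these facts give

$$F(z)-f^*\le\Big(\frac2\mu+\frac\lambda2\Big)\|g(z)\|^2,\qquad\operatorname{dist}(z,X^*)\le\big(\sqrt{2\lambda}+\sqrt{2/\mu}\big)\sqrt{F(z)-f^*}.\tag{4.3}$$

By Theorem 2.1 and (A4), there is $k_0$ such that $r_k<\nu$ and all $\tau_l(k)\ge1$ for $k\ge k_0$. For such $k$, apply the first inequality of (4.3) along a minimizing sequence in $C_k$. With (A2) and (4.1), this gives

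$$(1+\kappa p)\,r_k\le\kappa\sum_l\big(r_{\tau_l(k)}+3\varepsilon_{\tau_l(k)}\big).$$

Since $e^t\le1+2t$ on $[0,1]$, we have $\kappa\sum_le^{\rho D_l}\le\kappa p+\frac12$. Put $Q_k=e^{\rho T_k}r_k$. If $k\ge k_0$ and $Q_k=\max_{1\le j\le k}Q_j$, then

$$(1+\kappa p)\,Q_k\le(\kappa p+\tfrac12)(Q_k+3\sigma),$$

so $Q_k\le3\sigma(2\kappa p+1)$. Thus $\{Q_k\}$ is bounded. The conclusions follow from (2.2) and (4.3). □

Finally, the dependence on the blocks and the delays in Theorem 4.1 cannot be improved in general, even if every minimization is exact.

**Theorem 4.3.** *Let $p\ge2$, let $D_l$ be positive integers with $D_1=D_2=1$, and let $N\ge\sum_lD_l$. Let $R_l\ge0$ and $S=\sum_lR_l\sqrt{D_l}>0$, and assume that $R_l\sqrt{D_l}\le S/2$ for every $l$. Then there exist*

a. *a space $R^n$, partitioned into $p$ coordinate blocks with embeddings $A_l$;*

b. *a finite polyhedral convex $f$ with a minimizer satisfying $\|x_l^*\|=R_l$;*

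c. *a run of $N$ iterations from $x^0=0$, with $k-\tau_l(k)<2D_l$, with $C_k$ the range of $E^k$, and with all minimizations exact,*

*such that*

$$F(x^N)-f^*=\frac{S^2}{50\lambda N}.$$

For this run, Theorem 4.1 gives the upper bound $64S^2/(\lambda N)$. Taking all $D_l=1$ and equal $R_l$ shows that, for $N\ge p\ge2$, the exact synchronous algorithm with coordinate blocks has dimension-free worst-case gap of order $p\|x^*\|^2/(\lambda N)$.

## 5. Appendix

*Proof of Theorem 4.3.* By scaling $f$, we may assume $\lambda=1$.

**Interpolation.** Suppose that finitely many points $z$ are given values $\Phi_z$ and vectors $g_z$ such that

$$\Phi_{z'}-\Phi_z-\langle g_z,z'-z\rangle\ge\tfrac12\|g_{z'}-g_z\|^2\quad\text{for all }z,z'.\tag{5.1}$$

As in [21], these data can be interpolated. Define

$$f(x)=\max_z\big\{\Phi_z-\tfrac12\|g_z\|^2+\langle g_z,x-z+g_z\rangle\big\}.$$

Inequality (5.1) says that the term with index $z'$ is maximal at $x=z'-g_{z'}$. Hence $\pi(z')=z'-g_{z'}$, $F(z')=\Phi_{z'}$ and $g(z')=g_{z'}$.

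**The data.** A *job* is a pair $a=(l,\tau)$, where $\tau\ge0$ is a multiple of $D_l$ and $\tau+D_l\le N$. It reads $x^\tau$ and *arrives* at iteration $\tau+D_l$. This schedule gives $k-\tau_l(k)<2D_l$.

Block $l$ has an orthonormal basis consisting of a vector $b_l$ and one vector $e_a$ for each job of processor $l$. Put

$$\omega=\frac{S^2}{50N^2},\qquad\gamma_l=\sqrt{\omega D_l/2},\qquad\bar g=\sum_l\gamma_lb_l .$$

Then $\|\bar g\|^2\le\omega N/2$. For a large number $K$, define the points

$$x^*=-\sum_lR_lb_l,\qquad x^k=K\sum_{a\text{ arrives by }k}e_a\quad(0\le k\le N),\qquad w_a=x^\tau+Ke_a .$$

Assign the following data.

- At $x^*$, the value and the gradient are zero.
- At $x^k$, the value is $\omega(2N-k)$ and the gradient is $\bar g-\frac{2\omega N}K\sum_{a\text{ arrives after }k}e_a$.
- At $w_a$, with $a=(l,\tau)$, the value is $\omega(2N-\tau-D_l/2)$. The gradient is that of $x^\tau$ with block $l$ replaced by zero.

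**Verification of (5.1).** We have $\langle g_z,z\rangle=0$ at every point, and the left side of (5.1) does not depend on $K$. As $K\to\infty$, the gradients at $x^k$ and $w_{(l,\tau)}$ tend to $\bar g$ and $\bar g-\gamma_lb_l$, respectively. So it suffices to prove strict inequality for $z\ne z'$, with these limits on the right side. That side is then at most $\omega N/4$. All values other than the value at $x^*$ lie in $[\omega N,2\omega N]$.

If $z=x^*$, the left side is at least $\omega N$. If $z'=x^*$, the assumption $R_l\sqrt{D_l}\le S/2$ shows that it is at least

$$-2\omega N+\sqrt{\omega/2}\;S/2=\omega N/2.$$

For all other pairs, $\langle g_z,z'\rangle$ is either zero or at most $-2\omega N$. In the latter case the left side is at least $\omega N$. It remains to consider the pairs with $\langle g_z,z'\rangle=0$.

Let $z=x^k$. There are two possibilities.

- $z'=x^i$ with $i<k$. The left side is positive and the right side is zero.
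- $z'=w_{(l',\tau')}$ with $\tau'+D_{l'}\le k$. The left side is at least $\omega D_{l'}/2$ and the right side is $\omega D_{l'}/4$.

Let $z=w_{(l,\tau)}$. Jobs of processors 1 and 2 both arrive at $\tau+1$, and at least one of them lies outside block $l$. So $z'$ cannot be an iterate later than $x^\tau$, or a candidate based on one. Three possibilities remain.

- $z'=x^i$ with $i\le\tau$. The left side is at least $\omega D_l/2$ and the right side is $\omega D_l/4$.
- $z'=w_{(l,\tau')}$ with $\tau'<\tau$. The left side is positive and the right side is zero.
- $z'=w_{(l',\tau')}$ with $l'\ne l$ and $\tau'+D_{l'}\le\tau$. The left side is at least $\omega(D_l+D_{l'})/2$ and the right side is $\omega(D_l+D_{l'})/4$.

Thus (5.1) holds for large $K$.

**The run.** Since $g(x^*)=0$, the point $x^*$ is a minimizer and $f^*=0$. Block $l$ of $g(w_{(l,\tau)})$ vanishes, so $w_{(l,\tau)}$ solves (2.1) exactly.

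The point $x^k$ equals $x^{k-1}$ plus the differences $w_a-x^\tau$ of the jobs arriving at $k$. Hence it lies in the range of $E^k$. Its gradient is orthogonal to all earlier iterates and to all candidates that have arrived. Therefore $x^k$ minimizes $F$ on that range.

Finally, $F(x^N)-f^*=\omega N=S^2/(50N)$. □

The same run remains admissible if $C_k$ is the span of all earlier iterates and all candidates received. Storing more exact subproblem solutions therefore does not, in the worst case, give the acceleration obtained in Section 3.

## References

[1] Z. Allen-Zhu, Z. Qu, P. Richtárik, Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. *Proc. ICML*, 2016.

[2] D. P. Bertsekas, J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice-Hall, 1989.

[3] C. C. Chou, K. F. Ng, J. S. Pang. Minimizing and stationary sequences of constrained optimization problems. *SIAM J. Control Optim.* **36** (1998), 1908–1936.

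[4] M. C. Ferris, O. L. Mangasarian. Parallel variable distribution. *SIAM J. Optim.* **4** (1994), 815–832.

[5] M. Fukushima. Parallel variable transformation in unconstrained optimization. *SIAM J. Optim.* **8** (1998), 658–672.

[6] M. Fukushima, L. Qi. A globally and superlinearly convergent algorithm for nonsmooth convex minimization. *SIAM J. Optim.* **6** (1996), 1106–1120.

[7] O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.* **2** (1992), 649–664.

[8] R. Hannah, F. Feng, W. Yin. A2BCD: Asynchronous acceleration with optimal complexity. *Proc. ICLR*, 2019.

[9] R. Hannah, W. Yin. On unbounded delays in asynchronous parallel fixed-point algorithms. *J. Sci. Comput.* **76** (2018), 299–326.

[10] J.-B. Hiriart-Urruty, C. Lemaréchal. *Convex Analysis and Minimization Algorithms.* Springer, 1993.

[11] D. Kovalev, A. Gasnikov, G. Malinovsky. An optimal algorithm for strongly convex min-min optimization. Preprint, 2022.

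[12] Y.-J. Lee, J. Park. Parallel subspace correction methods for semicoercive and nearly semicoercive convex optimization with applications to nonlinear PDEs. arXiv:2412.17318.

[13] C. S. Liu, C. H. Tseng. Parallel synchronous and asynchronous space-decomposition algorithms for large-scale minimization. *Comput. Optim. Appl.* **17** (2000), 85–107.

[14] K. Mishchenko, F. Iutzeler, J. Malick. A distributed flexible delay-tolerant proximal gradient algorithm. *SIAM J. Optim.* **30** (2020), 933–959.

[15] G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. CCIT Report 559, Technion, 2005.

[16] A. Nemirovski. Orth-method for smooth convex optimization. *Izv. Akad. Nauk SSSR, Tekhn. Kibernet.*, no. 2 (1982) (in Russian).

[17] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[18] L.-P. Pang, Z.-Q. Xia. A PVT-type algorithm for minimizing a nonsmooth convex function. *Serdica Math. J.* **29** (2003), 11–32.

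[19] J. Park. Additive Schwarz methods for convex optimization as gradient methods. *SIAM J. Numer. Anal.* **58** (2020), 1495–1530.

[20] X.-C. Tai, P. Tseng. Convergence rate analysis of an asynchronous space decomposition method for convex minimization. *Math. Comp.* **71** (2002), 1105–1135.

[21] A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161** (2017), 307–345.

[22] X. Wu, C. Liu, S. Magnússon, M. Johansson. Delay-agnostic asynchronous coordinate update algorithm. *Proc. ICML*, 2023.
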